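\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bm}{\boldsymbol}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}

\title{A short proof of the exact distribution-free property\\ of string signs and string ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee and Ghosh test spherical symmetry with signs and ranks read off a shortest covering path. Their main theorem makes three assertions: under the null hypothesis the signs and ranks are uniform and independent; under alternatives the ranks remain uniform; and each sign then depends on the others only through its neighbors on the path. We derive the first two from a single identity, which needs neither continuity of the distribution nor uniqueness of the shortest path. The third cannot be proved as stated: we give a counterexample for every sample size $n\ge3$ and every dimension $d\ge2$. The same identity supplies a correct version. Once the points on the path and their partners are also given, the signs are independent, with explicit probabilities. We also give a short proof of the consistency of the tests in high dimension.
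\end{abstract}

\section{Introduction}

Spherical symmetry of a distribution on $\R^d$, $d\ge2$, means invariance under every orthogonal transformation. \citet{baringhaus} and \citet{albisetti}, among many others, constructed tests of this hypothesis in fixed dimension. \citet{huang} obtained distribution-free tests from signs and ranks defined by optimal transport. \citet{bga} approached high dimensional data by pairing each observation with a randomly rotated copy. \citet{bgb}, referred to below as BG, combined this pairing with the shortest covering path that \citet{biswas} had used for the one-sample location problem. They called the resulting signs and ranks \emph{string signs} and \emph{string ranks}.

The exactness of their tests rests on Theorem 2.1 of BG. Its proof, the only one we know of, consists of three arguments. The first treats the costs of all covering paths as an exchangeable family with a unique minimum. The second repeats this reasoning conditionally on the signs. The third examines the optimality of the path at its first, interior and last vertices. The path costs are in fact not exchangeable (Appendix \ref{app:exch}), although the underlying idea, that an observation can be swapped with its copy under the null hypothesis, is sound.

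We keep that idea but never consider the joint distribution of the costs. We list the data in the order of a candidate path and observe that the chance of selecting the path is one fixed function of this list. The resulting identity is a multivariate counterpart of the formula of \citet{savage} for the signs of a univariate sample ordered by absolute value. Swapping also produces fair signs in the knockoff method \citep{candes}, and \citet[Lemma 1]{barber} express the odds of a swap as a density ratio when the symmetry is inexact. These devices are thus known. This article uses them as follows.

\begin{itemize}
\item In Sections \ref{sec:main} and \ref{sec:tests}, one identity gives the null distribution of the signs and ranks, the uniformity of the ranks under all alternatives, and the conditional distribution of the signs (Theorem \ref{thm:main}). There is no assumption on the distribution, and the form of the cost plays no role.
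\item In Section \ref{sec:false}, we show that the remaining assertion of Theorem 2.1 of BG, a Markov property of the signs given the ranks alone, is false (Theorem \ref{thm:false}). It is the only part of that theorem that we do not prove.
\item In Section \ref{sec:hd}, we obtain the high dimensional consistency result of BG (their Theorem 3.2) from a finite sample bound (Theorem \ref{thm:hd}).
\end{itemize}

Section \ref{sec:end} notes what is left open. The proofs are collected in Appendix A, and two auxiliary facts in Appendix B. No result of BG is used, and the proof of Theorem \ref{thm:main} uses no other result of this article.

\section{Distribution of string signs and string ranks}\label{sec:dist}

\subsection{Covering paths and their records}\label{sec:main}

Let $\bm X_1,\ldots,\bm X_n$, $n\ge2$, be a random sample from a distribution $\Pr$ on $\R^d$. The \emph{variant} of $\bm X_i$ is $\bm X_i'=\|\bm X_i\|\bm U_i$, where the $\bm U_i$ are uniform on the unit sphere, independent of each other and of the sample. A \emph{covering path} visits exactly one member of each of the $n$ pairs. We code it by a permutation $\bm\pi\in\mathcal S_n$ and a \emph{pattern} $\bm t\in\{0,1\}^n$: its $k$-th vertex is $\bm X_{\pi_k}$ if $t_k=1$ and $\bm X'_{\pi_k}$ if $t_k=0$. Its cost is the sum, over its $n-1$ edges, of
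\[
\theta(\bm x,\bm y)=\exp\{-(\bm x^\top\bm y/d)^2\}.
\]
Let $(\bm\Pi,\bm W)$ be the code of a cheapest covering path. The vector of string ranks is $\bm R=\bm\Pi^{-1}$, and the vector $\bm S$ of string signs is defined by $S_{\Pi_k}=W_k$. So $\bm W$ lists the signs in the order of the path.

A path and its reverse have the same cost, so $\bm R$ is defined only after a direction is chosen. BG leave this choice unspecified, but it matters: the rule $\Pi_1<\Pi_n$, for instance, would prevent $\bm R$ from being uniform. As in \citet[Remark 2.2]{huang}, we draw uniformly from the set of all minimizers. When the cheapest path is unique up to reversal, as in the setting of BG, this just picks its direction by a fair coin.

Write $\bm Z_i^1=(\bm X_i,\bm X_i')$ and $\bm Z_i^0=(\bm X_i',\bm X_i)$, and let $\mu_1$ and $\mu_0$ be their distributions. The \emph{record} of the path $(\bm\pi,\bm t)$ is
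\[
\bm Z^{\bm\pi,\bm t}=\big(\bm Z_{\pi_1}^{t_1},\ldots,\bm Z_{\pi_n}^{t_n}\big).
\]
It lists the vertices of the path in order, each followed by its unvisited partner, without saying which of the two was observed. Let $\bm V=(\bm V_1,\ldots,\bm V_n)=\bm Z^{\bm\Pi,\bm W}$ be the record of the selected path. Finally, put $\mu=\mu_0+\mu_1$, and let $\eta_1$ and $\eta_0=1-\eta_1$ be the densities of $\mu_1$ and $\mu_0$ with respect to $\mu$.

\begin{thm}\label{thm:main}
Let $\Pr$ be any distribution on $\R^d$.
\begin{itemize}
\item[(a)] Under spherical symmetry of $\Pr$, the vectors $\bm S$ and $\bm R$ are independent and uniform on $\{0,1\}^n$ and $\mathcal S_n$, respectively.
\item[(b)] Whether or not $\Pr$ is spherically symmetric, $\bm R$ is uniform on $\mathcal S_n$ and independent of $(\bm W,\bm V)$. Given $\bm\Pi$ and $\bm V$, the signs are independent:
\begin{equation}\label{eq:product}
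\P[\bm W=\bm t\mid\bm\Pi,\bm V]=\prod_{k=1}^n\eta_{t_k}(\bm V_k).
\end{equation}
\end{itemize}
\end{thm}

The record of a path contains all $2n$ points with their pairing, so it determines the probability $w$ that this path is selected. This gives
\begin{equation}\label{eq:key}
\P[\bm\Pi=\bm\pi,\ \bm W=\bm t,\ \bm V\in B]=\int_B w\ \mathrm d(\mu_{t_1}\otimes\cdots\otimes\mu_{t_n}),
\end{equation}
and the theorem can be read off the right side. It never involves $\bm\pi$, it does not involve $\bm t$ when $\mu_0=\mu_1$, and the measure in it is a product.

\begin{rem}\label{rem:density}
If $\Pr$ has a density $f$, then $\eta_1(\bm x,\bm y)=f(\bm x)/\{f(\bm x)+f(\bm y)\}$. Indeed, write $(\bm x,\bm y)=(r\bm u,r\bm v)$ with unit vectors $\bm u,\bm v$. Up to a common constant, $\mu_1$ and $\mu_0$ have densities $f(r\bm u)$ and $f(r\bm v)$ with respect to $r^{d-1}\,\mathrm dr\,\mathrm d\bm u\,\mathrm d\bm v$.
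\end{rem}

\subsection{The sign test and the runs test}\label{sec:tests}

BG reject spherical symmetry when $T_S=\sum_kW_k$ is large or when $T_R=1+\sum_{k<n}\mathrm I\{W_k\ne W_{k+1}\}$ is small. Under the null hypothesis $\bm W$ is uniform on $\{0,1\}^n$. Replacing a pattern by its first entry and its $n-1$ indicators of change is a bijection of $\{0,1\}^n$. Hence, in every dimension,
\begin{equation}\label{eq:binomial}
T_S\sim\mathrm{Bin}(n,1/2)\qquad\text{and}\qquad T_R-1\sim\mathrm{Bin}(n-1,1/2).
\end{equation}
In particular, the normal limit of $T_R$ (Theorem 3.5 of BG, proved there with a martingale central limit theorem) is a case of the de Moivre--Laplace theorem.

\begin{rem}
Theorem \ref{thm:main} holds, with the same proof, for every rule under which the selection probability of a path is a fixed function of its record. This covers any other cost, and thus Theorem 4.1(a) of BG. It also covers the greedy algorithm that BG use in practice, if ties and the final direction are settled uniformly at random.
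\end{rem}

\subsection{Dependence of the signs given the ranks alone}\label{sec:false}

Theorem 2.1(b) of BG further asserts that, for every continuous non-spherical $\Pr$ and conditionally on $\bm\Pi$,
\begin{equation}\label{eq:markov}
W_k\mid (W_j:j\neq k)\ \stackrel{D}{=}\ W_k\mid (W_j:|j-k|=1),\qquad k=1,\ldots,n.
\end{equation}
By \eqref{eq:product}, these identities hold if we condition on $\bm V$ as well. This extra conditioning does not reveal the signs: by Remark \ref{rem:density}, $0<\eta_1<1$ whenever $\Pr$ has a positive density.

The argument in BG is that a cheapest path uses whichever member of the $k$-th pair makes the adjacent edges cheaper. This is true. However, the comparison involves the positions of the neighboring vertices, and distant signs carry information about those positions. In the next example a single zero sign signals an outlier in the sample, and the outlier can cause a second zero.

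\begin{exa}\label{exa}
Let $\bm u(\phi)=(\cos\phi,\sin\phi,0,\ldots,0)^\top$, $\bm a=\bm u(0)/n$ and $\bm b=nd\,\bm u(\pi/4)$. For $0<\varepsilon<1$ and $\delta>0$, take
\[
\Pr=(1-\varepsilon)\,\mathcal N(\bm a,\delta^2\mathbf I_d)+\varepsilon\,\mathcal N(\bm b,\delta^2\mathbf I_d).
\]
This distribution has a smooth positive density. Its mean is nonzero, so it is not spherically symmetric.
\end{exa}

\begin{thm}\label{thm:false}
For every $n\ge3$ and $d\ge2$, one can choose $\varepsilon$ and $\delta$ in Example \ref{exa} so that, given any value of $\bm\Pi$, the identity \eqref{eq:markov} fails for $k=1$, $k=3$ and $k=n$, and $\mathrm{Cov}(W_1,W_3)>0$.
\end{thm}

So both end identities fail, and for $n\ge4$ an interior one fails too. The nonzero mean is inessential, since multiplying the observations by independent random signs changes no cost. Nor can another choice of direction rescue the assertion (Remark \ref{rem:direction} in Appendix A).

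\section{High dimensional behavior of the tests}\label{sec:hd}

Assume that $\P[\bm X_1=\bm 0]=0$, and let
\[
K=\frac{d\,(\bm X_1^\top\bm X_2)^2}{\|\bm X_1\|^2\|\bm X_2\|^2}.
\]
Theorem 3.2 of BG states that, for fixed $n$, if $K\to\infty$ in probability as $d\to\infty$, then $\bm S\to\bm 1_n=(1,\ldots,1)$ in probability. We follow their comparison of the four edges between two pairs. A first moment suffices for it, in place of the Beta distribution and a tightness argument, and there is no need to condition on $\bm\Pi$.

\begin{thm}\label{thm:hd}
For all $n$ and $d$, with the convention $3/0=\infty$,
\[
\P[\bm S\ne\bm 1_n]\le\binom n2\,\E\min\{1,3/K\}.
\]
In particular, $\P[\bm S=\bm 1_n]\to1$ if $n$ is fixed and $K\to\infty$ in probability.
\end{thm}

When $\bm S=\bm 1_n$, we have $T_S=n$ and $T_R=1$. By \eqref{eq:binomial}, the level $\alpha$ sign test then rejects if $2^{-n}\le\alpha$, and the runs test rejects if $2^{1-n}\le\alpha$. For such $n$, their powers tend to one whenever $K\to\infty$ in probability.

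\section{Concluding Remarks}\label{sec:end}

The tests of BG are exact because the path is selected without regard to the labels of the points, and \eqref{eq:key} expresses just this. Their level, and their consistency in the setting of Section \ref{sec:hd}, are unaffected by the failure of \eqref{eq:markov}.

The situation is different for growing samples under alternatives. The proofs of Theorems 3.4 and 3.6 of BG invoke their Theorem 2.1 to discard covariances between distant positions on the path, and Theorem \ref{thm:false} shows that such covariances need not vanish. We do not settle whether $T_S$ and $T_R$ nevertheless have variances of order $n$. For $T_S$, \eqref{eq:product} reduces the question to bounding the variance of $\sum_k\eta_1(\bm V_k)$.

\appendix
\section{Appendix A: Proofs}

\subsection{Proofs for Section \ref{sec:dist}}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
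For a list $\bm z$ of $n$ pairs of points, let $N(\bm z)$ be the number of its cheapest covering paths. Set $w(\bm z)=1/N(\bm z)$ if the path through the first members of the pairs, in the listed order, is one of them, and $w(\bm z)=0$ otherwise. Reordering the pairs or swapping within them only renames the covering paths. So, given the observations and their variants, the path $(\bm\pi,\bm t)$ is selected with probability $w(\bm Z^{\bm\pi,\bm t})$. Since the pairs are i.i.d., $\bm Z^{\bm\pi,\bm t}$ has distribution $\mu_{t_1}\otimes\cdots\otimes\mu_{t_n}$. This proves \eqref{eq:key} for every Borel set $B$.

(a) Let $\mathbf H$ be a uniformly distributed orthogonal matrix, independent of everything else. By spherical symmetry, $(\bm X_1,\bm X_1')\stackrel D=(\mathbf H\bm X_1,\|\bm X_1\|\bm U_1)$. Given $\bm X_1$, the last two vectors are independent and uniform on the same sphere. Thus $\mu_0=\mu_1$, and \eqref{eq:key} depends on neither $\bm\pi$ nor $\bm t$. Hence $(\bm\Pi,\bm W)$ is uniform on $\mathcal S_n\times\{0,1\}^n$, and so is its bijective image $(\bm R,\bm S)$.

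(b) For any $\Pr$, \eqref{eq:key} does not depend on $\bm\pi$. So $\bm\Pi$, and with it $\bm R$, is uniform and independent of $(\bm W,\bm V)$. The right side of \eqref{eq:key} equals $\int_B\prod_k\eta_{t_k}(\bm z_k)\,w(\bm z)\,\mu^{\otimes n}(\mathrm d\bm z)$, and summing over $\bm t$ gives $\P[\bm\Pi=\bm\pi,\bm V\in B]=\int_Bw\,\mathrm d\mu^{\otimes n}$. These two formulas together are \eqref{eq:product}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:false}]
By Theorem \ref{thm:main}(b), conditioning on $\bm\Pi$ does not change the distribution of $\bm W$. Since reversal preserves costs, $\bm W$ is distributed as its reverse. Put
\[
q_{ij}=\P[W_1=i,\ W_3=j,\ W_k=1\text{ for all }k\notin\{1,3\}].
\]
It suffices to find $\varepsilon$ and $\delta$ with
\begin{equation}\label{eq:goal}
q_{00}\,q_{11}>(1-q_{11})^2.
\end{equation}
Indeed, \eqref{eq:markov} for $k=1$ or for $k=3$ would make $q_{ij}$ a function of $i$ times a function of $j$, giving $q_{00}q_{11}=q_{01}q_{10}\le(1-q_{11})^2$. The case $k=n$ is equivalent to $k=1$ by reversal. Also, \eqref{eq:goal} gives
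\[
\mathrm{Cov}(W_1,W_3)=\P[W_1=W_3=0]-\P[W_1=0]\,\P[W_3=0]\ge q_{00}-(1-q_{11})^2>0.
\]

Write $\bm X_i=\bm A_i+\delta\bm G_i$, where $\bm A_i$ is $\bm b$ with probability $\varepsilon$ and $\bm a$ otherwise, $\bm G_i$ is standard normal, and all the $\bm A_i,\bm G_i,\bm U_i$ are independent. First set $\delta=0$ and consider two events.

Let $E_1$ be the event that all $\bm A_i$ equal $\bm a$ and no two of $\bm a,\bm U_1,\ldots,\bm U_n$ are collinear. It has probability $(1-\varepsilon)^n$. On $E_1$ all vertices have the same norm, and the edges with collinear ends, which are the cheapest, are exactly those between two observations. So every cheapest path has pattern $\bm 1_n$.

Let $\bm\tau$ be the pattern with zeros exactly at positions $1$ and $3$. Suppose that $\bm A_2=\bm b$ and all other $\bm A_i$ equal $\bm a$. By Lemma \ref{lem:config} and the continuity of the finitely many path costs, there is a nonempty open set $O$ of values of $(\bm U_1,\ldots,\bm U_n)$ for which every cheapest path has pattern $\bm\tau$ or its reverse. Let $E_0$ be the event that the $\bm A_i$ take these values and $(\bm U_1,\ldots,\bm U_n)\in O$. It has probability $\gamma\varepsilon(1-\varepsilon)^{n-1}$, where $\gamma>0$ depends only on $n$ and $d$.

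For each outcome in $E_1$ or $E_0$, continuity shows that the conclusion about the cheapest paths persists for all sufficiently small $\delta>0$. Fatou's lemma and the reversal symmetry therefore give
\begin{equation}\label{eq:bounds}
\liminf_{\delta\downarrow0}q_{11}\ge(1-\varepsilon)^n\ge1-n\varepsilon,
\qquad
\liminf_{\delta\downarrow0}q_{00}\ge\frac\gamma2\,\varepsilon(1-\varepsilon)^{n-1}.
\end{equation}
Fix $\varepsilon$ so small that $\frac\gamma2\varepsilon(1-\varepsilon)^{2n-1}>n^2\varepsilon^2$. Then \eqref{eq:goal} holds for all sufficiently small $\delta>0$.
\end{proof}

\begin{rem}\label{rem:direction}
Take $n=3$ and any rule for choosing among the cheapest paths. The patterns $(1,1,1)$ and $(0,1,0)$ are their own reverses, so \eqref{eq:bounds} still holds. Suppose that $\bm R$ is uniform, as BG assert, and choose $\bm\pi$ so that the conditional version $q^{\bm\pi}_{00}$ of $q_{00}$ given $\bm\Pi=\bm\pi$ is at least $q_{00}$. Since $1-q^{\bm\pi}_{11}\le6(1-q_{11})$, the conditional probabilities satisfy \eqref{eq:goal} when $\varepsilon$ and then $\delta$ are small enough. So Theorem 2.1(b) of BG fails under every such rule.
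\end{rem}

\subsection{Proof for Section \ref{sec:hd}}

\begin{proof}[\bf Proof of Theorem \ref{thm:hd}]
The four edges between pairs $1$ and $2$ have the same product of norms, so a larger squared cosine $c$ means a smaller cost. For the edge $\bm X_1\bm X_2$ we have $dc=K$. For each of the other three, $\E[dc\mid\bm X_1,\bm X_2]=1$, because $\E(\bm u^\top\bm U_i)^2=1/d$ for every unit vector $\bm u$. By Markov's inequality, $\bm X_1\bm X_2$ fails to be strictly the cheapest of the four with conditional probability at most $\min\{1,3/K\}$. So, outside an event of probability at most $\binom n2\E\min\{1,3/K\}$, the edge $\bm X_i\bm X_j$ is strictly the cheapest of its four for all $i<j$. Any path that contains a variant then becomes strictly cheaper when all its variants are replaced by the corresponding observations, and hence $\bm S=\bm 1_n$. The last assertion follows by bounded convergence.
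\end{proof}

\section{Appendix B: Auxiliary facts}

\subsection{The configuration used in the counterexample}

\begin{lemma}\label{lem:config}
Let $n\ge3$ and use the notation of Example \ref{exa}. Let $\bm x_2=\bm b$, $\bm x_i=\bm a$ for $i\ne2$, and $\bm x_i'=\|\bm x_i\|\bm u(\phi_i)$, where $\phi_1=\phi_3=\pi/4$, $\phi_2=\pi/2$ and $\phi_i=-\pi/4$ for $i\ge4$. Then, up to reversal, the pattern of every cheapest covering path has zeros exactly at positions $1$ and $3$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $c$ denote the squared cosine of the angle between the ends of an edge. An edge meeting pair $2$ costs $e^{-c}$. Among these edges, $\bm x_1'\bm x_2$ and $\bm x_2\bm x_3'$ have $c=1$, and the rest have $c\le1/2$. Any other edge costs $\exp\{-c/(n^4d^2)\}\in[1-n^{-4},1]$, and $1-n^{-4}>e^{-1/2}$.

A path containing the block $\bm x_1'\bm x_2\bm x_3'$, in either direction, thus costs at most $2e^{-1}+n-3$. At most two edges of a path meet pair $2$, so a path without the block costs at least $e^{-1}+e^{-1/2}+(n-3)(1-n^{-4})$. This is larger, because $e^{-1/2}-e^{-1}>1/5>n^{-3}$. Every cheapest path therefore contains the block, which settles the case $n=3$.

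For $n\ge4$, one or two of the remaining $n-3$ edges join the block to a pair $i\ge4$. Such an edge has $c=1/2$ if it ends at $\bm x_i$ and $c=0$ if it ends at $\bm x_i'$. The other edges have $c=1$ if their ends are both primed or both unprimed, and $c=1/2$ otherwise. The cost is strictly decreasing in $c$. So the minimum is attained exactly when a single edge leaves the block, this edge has $c=1/2$, and the other $n-4$ edges have $c=1$. The block then lies at one end of the path, and all vertices outside it are unprimed.
\end{proof}

\subsection{The path costs are not exchangeable}\label{app:exch}

Let $n\ge3$, let $\Pr$ have a density, and let $T_{ij}$ be the cost of the path with the identity permutation and pattern $(i,1,\ldots,1,j)$. These four paths are distinct even up to reversal, and $T_{11}+T_{00}=T_{10}+T_{01}$ identically. If the costs were exchangeable, we could interchange $T_{11}$ and $T_{10}$ in this relation and conclude that $T_{11}=T_{10}$ almost surely. But $\theta(\bm X_{n-1},\bm X_n)\ne\theta(\bm X_{n-1},\bm X_n')$ almost surely.

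\end{document}
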